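# Packet Routing in $d+O(\sqrt{cd}\,\log^2(2d/c))$ Steps When the Congestion $c$ Is at Most the Dilation $d$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much time packets must lose to one another when the congestion $c$ of their paths is smaller than the dilation $d$. For edge-simple paths, unrestricted queues, and $c\le d$, we prove that there is always a schedule of length $d+O(\sqrt{cd}\,\log^2(2d/c))$, whatever the network and the number $N$ of packets. If in addition $c\ge\log^2(Nd)$, then $d+O(\sqrt{cd})$ steps suffice. For all $2\le c\le d$, there is a set of at most $2d$ packets that requires $d+\Omega(\sqrt{cd})$ steps.

## 1 Introduction

In store-and-forward routing, each of $N$ packets follows a prescribed path through a network. In one step a packet either waits or crosses the next edge of its path, and no two packets may cross the same edge in the same step. We assume throughout that the paths are *edge-simple*, meaning that no path repeats an edge. At most $c$ paths use any edge (the *congestion*), and no path has more than $d$ edges (the *dilation*). Parallel edges are allowed, and queue sizes are not restricted.

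Leighton, Maggs, and Rao [7] proved that a schedule of length $O(c+d)$ always exists. They first arrange that only a constant number of packets want any edge at any step, and then slow the whole network down by that constant. The resulting schedule is longer than $d$ by a constant factor even if $c=2$. This paper asks how much of that waiting is necessary.

A rough calculation suggests an answer. If the starting times are spread at random over $H$ steps, then a packet expects about $cd/H$ collisions. If each collision cost one step, the best choice of $H$ would give a schedule of length $d+O(\sqrt{cd})$. The difficulty is that a packet that waits once then meets a different set of packets, and the paths can be designed so that one wait leads to many more.

We show that the rough calculation is nevertheless right. Section 2 gives a schedule of length
$$d+O\big(\sqrt{cd}+\sqrt d\,\log(Nd)\big)$$
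for $c\le d$. Our main result, in Section 3, removes the dependence on $N$ by a different method. It gives a schedule of length
$$d+O\big(\sqrt{cd}\,\log^2(2d/c)\big)$$
for every set of packets with $c\le d$. More generally, for all $c$, $d$, and $0<\varepsilon\le 1/2$, it gives length $(1+\varepsilon)d+O\big((c/\varepsilon)\log^4(1/\varepsilon)\big)$, which contains the length bound of [7]. Section 4 shows that $d+\sqrt{cd}/18$ steps can be necessary whenever $2\le c\le d$. The first bound is therefore tight when $c\ge\log^2(Nd)$, and the second is always tight up to its logarithmic factor.

Earlier improvements to [7] concentrated on the constant in front of $c+d$. It was reduced to 39 by Scheideler [10], to 24 by Peis and Wiese [8], and to 6.73 by Harris and Srinivasan [3]. Rothvoß [9] simplified the proof and showed that the constant exceeds 1. When $c$ is much larger than $d$, schedules of length $(1+o(1))c$ are known [10, Chapter 6]. We know of no earlier bound of the form $(1+o(1))d$ for arbitrary sets of edge-simple paths, even when $c=2$.

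The closest earlier work concerns job shops. Suppose that each of $r$ jobs needs one unit of time on each of $s$ machines, in an order that depends on the job. This is a routing problem with $c=N=r$ and $d=s$. Hromkovič, Mömke, Steinhöfel, and Widmayer [4] showed that $s+o(s)$ steps suffice when $r=o(\sqrt s)$. For two jobs they showed that $s+\lceil\sqrt s\,\rceil$ steps suffice and are sometimes needed. Our main result extends the bound $s+o(s)$ to all $r=o(s)$. This range is the best possible, since identical jobs need $s+r-1$ steps. Section 2 gives $s+O(\sqrt{rs})$ for $\log^2s\le r\le s$.

We prove only the existence of these schedules, and unlike [7] we do not obtain constant-size queues. We also leave open whether $d+O(\sqrt{cd})$ steps suffice for all $c\le d$ and all $N$.

Logarithms are to base 2, and all implied constants are absolute.

## 2 A $(d+O(\sqrt{cd}+\sqrt d\log(Nd)))$-step schedule

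In this section each packet follows a *token* that moves continuously along its path. When $n$ tokens are on one edge, each moves at speed about $1/n$. This rule is known as processor sharing. Under Poisson arrivals it has a stationary distribution in which an edge holding $n$ tokens has weight $n!$ [5], a fact that has been used to bound average packet delays [2, 11].

Poisson arrivals are unsuitable here, because some packets would wait too long for their first token. We instead give every path a train of tokens with bounded gaps. We then modify both the distribution and the motion so that the distribution remains exactly stationary. The state is then typical at every step, however the tokens have interacted in the past.

We begin with a bound on the effect of the weights $n!$.

**Lemma 2.1** *Let finitely many tokens $r$ have independent positions with laws $\nu_r$, and suppose that $\sum_r\nu_r(e)\le\rho<1$ for every edge $e$. Let $n_e$ be the number of tokens on $e$, and reweight the joint law by $\prod_e n_e!$. Put $\mu=\rho/(1-\rho)$. Under the new law,*
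$$\mathbf E\prod_e\binom{n_e}{k_e}\le\mu^{\sum_e k_e}$$
*for all nonnegative integers $k_e$, and the law of token $r$ is at most $(1+\mu)\nu_r$.*

**Proof:** We use induction on the set $R$ of tokens. Let $Z_R$ be the normalizing constant and $\mathbf E_R$ the reweighted expectation. Adding a token cannot decrease $Z_R$. We may assume that some $k_e$ is positive.

Fix disjoint sets of tokens $A_e$ with $|A_e|=k_e$, and let $A$ be their union. The probability that, for every $e$, all tokens of $A_e$ are on $e$ is
$$\frac{Z_{R\setminus A}}{Z_R}\,\Big(\prod_e\prod_{r\in A_e}\nu_r(e)\Big)\,\mathbf E_{R\setminus A}\prod_e\frac{(n_e+k_e)!}{n_e!}.$$
Since $(n+k)!/n!=k!\sum_i\binom ki\binom ni$, the induction hypothesis bounds the last expectation by $\prod_e k_e!(1+\mu)^{k_e}$. The middle factor, summed over all choices of the sets $A_e$, is at most $\prod_e\rho^{k_e}/k_e!$. The first claim follows because $\rho(1+\mu)=\mu$.

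On edge $e$, the density of token $r$ with respect to $\nu_r$ is $(Z_{R\setminus r}/Z_R)\,\mathbf E_{R\setminus r}(1+n_e)\le1+\mu$. $\square$

**Theorem 2.2** *Any $N$ packets with edge-simple paths, congestion at most $c$, and dilation at most $d$, where $c\le d$, have a schedule of length $d+O(\sqrt{cd}+\sqrt d\log(Nd))$.*

**Proof:** Put
$$m=\lceil4\log(Nd)\rceil,\qquad \eta=\sqrt{(c+m^2)/d}.$$
We need a schedule of length $d+O(\eta d)$. If $\eta$ exceeds a small absolute constant, then the $O(c+d)$ bound of [7] suffices. We therefore assume that $\eta$ is small, and hence that $d$ is large.

Let $H\in[\eta d,2\eta d]$ be a multiple of $m$. Put $w=H/m$, $J=\lceil d/(2H)\rceil+2$, and $\delta=1/d$. Then
$$c/H\le\eta,\qquad \eta w\ge m,\qquad J\le1/\eta,\qquad cJ\delta\le\eta. \tag{1}$$

*The states.* Extend each path with private dummy edges to a cyclic sequence of $2JH$ edges. We regard this sequence as a circle of length $2JH$ on which the $i$th edge occupies $[i-1,i)$. Packet $p$ has a *clock* $\theta_p$, which is a point of its circle, and $J$ tokens. Its $j$th token has an *offset* $x_{p,j}\in(0,H)$ and is located at $\theta_p+2jH+x_{p,j}$. Two tokens of one packet are never on the same edge.

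Define a probability density $g$, vanishing outside $[0,H]$, by
$$g(x)=\kappa\min\big\{1,\ (4x/H)^m,\ (4(H-x)/H)^m\big\}.$$
The normalizing constant satisfies $\kappa\le2/H$.

Let $n_{p,e}\in\{0,1\}$ be the number of tokens of $p$ on $e$, and let $n_e=\sum_pn_{p,e}$. Let $a_{p,e}$ be the mean that $n_{p,e}$ would have, given $\theta_p$, if the offsets had density $g$. Thus $a_{p,e}$ depends only on $\theta_p$ and is at most $2/H$. Let $\pi$ be the distribution on clocks and offsets with density proportional to
$$\prod_{p,j}g(x_{p,j})\ \prod_e n_e!\,\exp\Big(-\sum_{p\ne q}n_{p,e}\,a_{q,e}+\sum_{p<q}a_{p,e}\,a_{q,e}\Big). \tag{2}$$
The first sum is over ordered pairs. The purpose of the exponential factor is to make all clocks run at nearly the same rate.

*The moves.* Fix the clocks and tokens of all packets other than $p$. For a point $z$ on edge $e$ of the circle of $p$, put
$$n(z)=\sum_{q\ne p}n_{q,e},\qquad V(z)=\sum_{q\ne p}a_{q,e}\le2\eta,\qquad h(z)=(1+n(z))\exp(-V(z)).$$
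Write $\theta=\theta_p$, $x_j=x_{p,j}$, and $y_j=\theta+2jH$, and define
$$M_j=\int g(x)\,h(y_j+x)\,dx,\qquad D_j=\int g(x)\,(n-V)(y_j+x)\,dx.$$
By (2), the conditional density of the clock and offsets of $p$ is proportional to $\prod_j g(x_j)\,h(y_j+x_j)\exp(-D_j)$. Replace each offset by its quantile
$$u_j=\frac1{M_j}\int_0^{x_j}g(x)\,h(y_j+x)\,dx.$$
In the coordinates $(\theta,u_1,\dots,u_J)$, the conditional density is proportional to
$$f(\theta)=\prod_jM_j\exp(-D_j),$$
which does not depend on the quantiles.

A *move* of $p$ keeps the quantiles fixed and advances $\theta$ to the point $\theta'$ for which $\int_\theta^{\theta'}f=\delta$. In the coordinate $\int f$ this is a rotation of the circle. Hence every move preserves $\pi$. A *round* consists of one move of each packet, in a fixed order.

Call a state *good* if every offset lies in $[H/8,7H/8]$, and every $w$ consecutive edges of every circle hold at most $8\eta w$ tokens in all. The next two lemmas show that good states are typical, and that moves from good states imitate processor sharing.

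**Lemma 2.3** *A state drawn from $\pi$ fails to be good with probability $O(Nd\,2^{-m})$.*

**Proof:** Condition on all the clocks. The tokens are then distributed as in Lemma 2.1, where the offset of token $r$ has density proportional to $g\exp(-V)$ under $\nu_r$. This density is at most $\exp(2\eta)g$. By (1) we may take $\rho=3\eta$, so that $\mu\le4\eta$.

The mass of $g$ outside $[H/8,7H/8]$ is at most $2^{-m-1}$. A given offset therefore falls outside this interval with probability at most $2^{-m}$.

Let $X$ be the number of tokens on $w$ given edges. Expanding $2^{n_e}=\sum_k\binom{n_e}k$ and applying Lemma 2.1 gives
$$\mathbf E\,2^X\le(1-\mu)^{-w}\le2^{7\eta w}.$$
Hence $\Pr[X>8\eta w]\le2^{-\eta w}\le2^{-m}$. There are $O(NJH)=O(Nd)$ conditions in all. $\square$

**Lemma 2.4** *A move of $p$ from a good state advances its clock by $(1+O(\eta))\delta$. Each token of $p$ advances from a point $z$ to a point $z'$ with $\int_z^{z'}(1+n)=(1+O(\eta))\delta$. In particular, it advances by at most $2\delta$.*

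**Proof:** We have $|h-1|\le n+2\eta$. In a good state, the integral of $n+2\eta$ over any interval of length $w$ is at most $18\eta w$. Let $\varphi$ be a nonnegative unimodal function supported on an interval of length $H$. Its level sets are intervals, and integrating over the levels gives
$$\int\varphi\cdot(n+2\eta)\le18\eta\Big(\int\varphi+w\sup\varphi\Big). \tag{3}$$

Taking $\varphi$ to be a translate of $g$ shows that $D_j=O(\eta)$. Since $h=1+(n-V)+O(\eta(n+\eta))$, it also shows that $M_j=1+D_j+O(\eta^2)$. Therefore, for every $\theta$,
$$f(\theta)=\exp(O(J\eta^2))=1+O(\eta).$$
This proves the claim about the clock.

Now consider one token, and drop the index $j$. Its position $z=y+x$ is determined by
$$\int_{-\infty}^z g(v-y)h(v)\,dv=u\int_{-\infty}^{\infty}g(v-y)h(v)\,dv.$$
Both sides are continuously differentiable in $y$ and in the coordinate $\zeta=\int^z h$. Differentiating, and writing $h=1+(h-1)$, gives
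$$g(x)\frac{d\zeta}{dy}=g(x)+(1-u)\int_{-\infty}^z g'(v-y)(h(v)-1)\,dv-u\int_z^\infty g'(v-y)(h(v)-1)\,dv. \tag{4}$$

Suppose that $H/16\le x\le H/2$. The restriction of $g'$ to $(-\infty,x]$ is nonnegative and unimodal. Its integral is $g(x)$, and its supremum is at most $16mg(x)/H=16g(x)/w$. By (3), the first integral in (4) is $O(\eta)g(x)$.

Applying (3) to the rising and falling parts of $g$ separately shows that the second integral in (4) is $O(\eta/H)$. Its coefficient satisfies
$$u\le\frac{g(x)}M\int_y^{y+H}h=O(Hg(x)).$$
Hence $d\zeta/dy=1+O(\eta)$. The case $H/2\le x\le15H/16$ is symmetric, with $u$ and $1-u$ exchanged.

While this estimate holds, the offset changes by at most $2\delta$. It starts in $[H/8,7H/8]$, so it cannot leave $[H/16,15H/16]$ during the move. The lemma follows because $h=(1+O(\eta))(1+n)$. $\square$

Draw a state from $\pi$ and perform $2d^2$ rounds. The state before each of the $2Nd^2$ moves has distribution $\pi$. By Lemma 2.3, the probability that any of these states is not good is $O(N^2d^32^{-m})<1$. Fix a run in which they are all good.

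*The schedule.* The *carrier* of packet $p$ is its token for which $y_j$ initially lies in $[-3H,-H)$. The carrier starts on a dummy edge, before position 0. By Lemma 2.4, all carriers have passed position $d$ after $R$ rounds, where
$$R\delta=(1+O(\eta))(d+3H)=d+O(\eta d).$$
In particular, $R\le2d^2$. We use only the first passage of each carrier along its path.

Fix an edge $e$ of the original network. Call a round *quiet* if no token enters or leaves $e$ during it. At most $cJ$ tokens ever visit $e$, and each goes around its circle $O(1)$ times. So only $O(cJ)$ rounds are not quiet, and by (1) a token covers a total distance $O(\eta)$ in those rounds. In a quiet round with $n$ tokens on $e$, each of them advances by $(1+O(\eta))\delta/n$.

Number the carriers that use $e$ in the order in which they enter it. Let the $i$th enter in round $\alpha_i$ and leave in round $\beta_i$. We claim that for $i\le l$, each of the carriers $i,\dots,l$ covers a distance at least $1-O(\eta)$ on $e$ during the quiet rounds between $\alpha_i$ and $\beta_l$. This is clear for those that have left by round $\beta_l$, including carrier $l$. Each of the others is on $e$ throughout the stay of carrier $l$, and in every quiet round of that stay it advances at least $1-O(\eta)$ times as far as carrier $l$.

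The total distance covered on $e$ in a quiet round is at most $(1+O(\eta))\delta$. Hence there is a number $\sigma=(1+O(\eta))\delta$, the same for all edges, such that
$$l-i+1\le\sigma(\beta_l-\alpha_i)\qquad\text{for all } i\le l.$$
Put $t_l=\max_{i\le l}(\sigma\alpha_i+l-i)$. Then $t_{l+1}\ge t_l+1$ and $\sigma\alpha_l\le t_l\le\sigma\beta_l-1$.

Send the packet of carrier $l$ across $e$ in step $\lfloor t_l\rfloor+1$. Different packets cross $e$ in different steps. A carrier enters its next edge in the round in which it leaves $e$, so the steps increase along each path. The schedule has length at most $\sigma R=d+O(\eta d)$. $\square$

## 3 A $(d+O(\sqrt{cd}\log^2(2d/c)))$-step schedule

The number of packets entered Theorem 2.2 through a union bound. We cannot simply replace that bound by the Lovász Local Lemma, because the motion of one token depends on a great many packets. In this section we use a construction whose failures have small witnesses.

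The idea is to join packets that interfere heavily into a *convoy*, within a limited interval of time. We remove all collisions inside the convoy at once. From then on its members always wait together, so no later change can make them collide with each other. We repeat this in shorter and shorter intervals, with a lower and lower threshold for interference, until no collisions remain. The work lies in showing that the convoys can be kept small.

We use the following form of the Local Lemma. It follows from the general form [1, Lemma 5.1.1] by giving each event a weight equal to twice its probability.

**Lemma 3.1 (Lovász)** *Consider finitely many bad events, each determined by a specified subset of a family of independent random variables. Suppose that for each bad event $B$, the probabilities of the bad events that share a variable with $B$, including $B$ itself, sum to at most $1/4$. Then with positive probability no bad event occurs.* $\square$

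### 3.1 A preliminary result

A *timetable* of length $L$ assigns a step in $\{1,\dots,L\}$ to each edge of each path, so that the steps increase strictly along the path. Each such assignment is an *entry*. Two entries *collide* if they have the same edge and the same step. A schedule is thus a timetable without collisions.

Cutting a timetable into intervals of steps gives timetables for subpaths, some of which may be empty. Schedules for the pieces can be concatenated to give a schedule for the whole.

A timetable is *$(w,\rho)$-thin* if every edge has at most $\rho w$ entries in any $w$ consecutive steps. Suppose that each packet of such a timetable is delayed by a uniformly random amount in $\{0,\dots,w-1\}$. Then the expected number of entries on any edge at any step is at most $\rho$.

**Theorem 3.2** *Let $k\ge4$, $m\ge16$, and $J<m$ be integers with $2^J\ge km^2$, and put $\rho=1/(1300km^4)$. Suppose that a set of packets with edge-simple paths has a $(w,\rho)$-thin timetable of length $L$, where $L+w\le2^Jkm^2$. Then the packets have a schedule of length at most $L+w+4m^22^J$.*

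**Proof:** We describe a random procedure that either produces such a schedule or overflows. We then show that overflow can be avoided.

*The procedure.* Give each packet an independent uniform delay in $\{0,\dots,w-1\}$. The resulting timetable, of length $L+w$, is the single *frame* of level $J$. In this frame each packet is a convoy by itself. In general, the packets are partitioned into convoys separately in each frame, and no two entries of one convoy collide.

Consider a frame $F$ of level $j$, and put $s=2^j$. A *near miss* is a pair of entries on the same edge whose steps differ by at most $8ms$. Two convoys are *linked* if there are at least $s^2$ near misses between them. If a connected component of the graph of links contains more than $m$ packets, then the procedure *overflows* at $F$, and we abandon this frame. Otherwise, each component with two or more convoys becomes a single convoy, in three stages.

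1. Delay each of its convoys by an amount in $\{0,\dots,ms-1\}$, so that at most $2ms$ pairs of entries in the component collide. Lemma 3.3 shows that this is possible.
2. In the timetable of the component, replace each step that contains $v$ colliding pairs by $v+1$ steps. No edge has more than $v+1$ entries in that step, so these entries can be given different steps.
3. Delay the whole component by $X_{p,F}$, where $p$ is its lowest-numbered packet.

The variables $X_{p,F}$, one for each packet and frame, are independent and uniform on $\{0,\dots,ms-1\}$. Stages 1 and 2 follow a fixed deterministic rule that looks only at the component. A convoy with no links is left unchanged.

Every entry has now been delayed by fewer than $4ms$ steps. We lengthen $F$ by exactly $4ms$ steps. If $j>0$, we then cut it into two halves, as equal as possible. These are the *children* of $F$. They are frames of level $j-1$, and each inherits the new partition into convoys. The lengths of the frames and the positions of the cuts do not depend on the packets.

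**Lemma 3.3** *Stage 1 can always be carried out. A frame of level $j$ has length at most $2km^22^j$ when it is created. If there is no overflow, then the procedure yields a schedule of length at most $L+w+4m^22^J$.*

**Proof:** We claim that when a frame with $s=2^j$ is created, any two packets in different convoys have at most $4s^2$ near misses. At level $J$, the paths are edge-simple, so two packets have at most $L\le2^Jkm^2\le4^J$ near misses.

Now suppose that two packets remain in different convoys after a frame with parameter $s$ has been processed. Their convoys were not linked, so the packets had fewer than $s^2$ near misses. Two entries that are within $4ms$ steps afterwards were within $8ms$ steps before. The packets therefore have fewer than $s^2=4(s/2)^2$ near misses in either child, which proves the claim. When $s=1$, the same argument shows that they do not collide at the end.

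For stage 1, choose the delays of the convoys independently and uniformly. Only a near miss between different convoys can become a collision, and it does so with probability at most $1/(ms)$. The expected number of colliding pairs is at most $\binom m2\,4s^2/(ms)\le2ms$, so a suitable choice exists.

By induction, a frame of level $j$ is created with length at most $2^j(km^2+4m(J-j))\le2km^22^j$. Each of the $J+1\le m$ levels adds $2^{J-j}\cdot4m2^j$ steps in all. $\square$

*Small witnesses.* The *variables of packet $p$* are its initial delay and the $X_{p,F}$. Call a nonempty set $A$ of packets *viable* at $F$ if the procedure, run on the packets of $A$ alone, creates $F$ with $A$ as a single convoy. This event depends only on the variables of the packets in $A$, and so does the timetable that $A$ then has in $F$. We use these timetables to define links between disjoint viable sets. A viable set has at most $m$ packets.

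Suppose that the procedure is run on any set of packets, and that $A$ is one of the convoys when $F$ is created. Then $A$ is viable at $F$, with the same timetable. Indeed, convoys never split, so in every earlier frame on the way to $F$ the set $A$ is a union of components. The treatment of those components does not depend on the other packets.

For a frame $F$, define
$$\lambda_{F,a}=\max_{e,t}\sum_{|A|=a}\Pr[A\text{ is viable at }F\text{ and has an entry on }e\text{ at step }t]$$
and $\lambda_F(x)=\sum_{a\ge1}\lambda_{F,a}x^a$. For a packet $p$, define
$$\mu_{F,p}(x)=\sum_{A\ni p}\Pr[A\text{ is viable at }F]\,x^{|A|}.$$
Put $u=34km^3$, and define power series with nonnegative coefficients by
$$Y^{(0)}=0,\qquad Y^{(i+1)}(x)=u\,\lambda_F\big(x\exp Y^{(i)}(x)\big).$$
Let $Y_F=Y^{(N)}$, where $N$ is the number of packets. We write $\preceq$ for coefficientwise inequality. The next lemma uses the method of summing over trees that is familiar from cluster expansions (compare [6]).

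**Lemma 3.4** *Fix values of the variables of $A$ for which $A$ is viable at $F$. Let $\mathcal B$ range over the families of nonempty sets of packets that are disjoint from each other and from $A$. Say that $\mathcal B$ is attached to $A$ if its members are viable at $F$ and $\{A\}\cup\mathcal B$ is connected by links. Then*
$$\sum_{\mathcal B}\Pr[\mathcal B\text{ is attached to }A]\;x^{|\bigcup\mathcal B|}\ \preceq\ \exp(|A|\,Y_F(x)),$$
*where the empty family contributes 1.*

**Proof:** Let $F$ have level $j$, and put $s=2^j$. By Lemma 3.3, $A$ has at most $2km^2s|A|$ entries. Each is within $8ms$ of at most $17ms$ steps. A link requires $s^2$ near misses, so Markov's inequality gives
$$\sum_{\substack{|B|=b\\B\cap A=\emptyset}}\Pr[B\text{ is viable and linked to }A]\le\frac{2km^2s|A|\cdot17ms}{s^2}\,\lambda_{F,b}=u|A|\lambda_{F,b}. \tag{5}$$

Consider a family $\mathcal B$ together with a tree on $\{A\}\cup\mathcal B$, rooted at $A$. Give it a weight equal to $x^{|\bigcup\mathcal B|}$ times the probability that all members of $\mathcal B$ are viable and all edges of the tree are links. We show by induction on $i$, for every $A$, that the trees of depth at most $i$ have total weight $\preceq\exp(|A|Y^{(i)})$. This is clear for $i=0$.

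A tree of depth at most $i+1$ is an unordered set of branches. Each branch consists of a child $B$ of $A$ and a tree of depth at most $i$ rooted at $B$. Different branches involve disjoint sets of packets, so the weight of the tree is the product of the weights of its branches.

To sum over single branches, condition on the variables of $B$, and apply the induction hypothesis and then (5). The total weight of all single branches is
$$\preceq\ \sum_b u|A|\lambda_{F,b}\,x^b\exp(bY^{(i)})=|A|\,Y^{(i+1)}.$$
The total weight of all sets of branches is at most the exponential of this series, which completes the induction. Every attached family has a spanning tree of links of depth at most $N$, and the lemma follows. $\square$

For $-1\le j\le J$, put $x_j=3\exp((j+1)/m)$. Then $3\le x_j\le9$.

**Lemma 3.5** *For every frame $F$ of level $j$ and every packet $p$,*
$$\lambda_F(x_j)\le9\rho,\qquad \mu_{F,p}(x_j)\le9,\qquad Y_F(x_{j-1})\le\frac1{4m}.$$

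**Proof:** The first inequality implies the third. Indeed, if $Y^{(i)}(x_{j-1})\le1/(4m)$, then
$$Y^{(i+1)}(x_{j-1})\le u\lambda_F(x_j)\le9u\rho\le\frac1{4m}.$$

We prove the first two inequalities by induction down the levels. At level $J$ the viable sets are the single packets. Thinness gives $\lambda_F(x)\preceq\rho x$, and $\mu_{F,p}(x)=x$.

Let $F'$ be a child of a frame $F$ of level $j$, and put $s=2^j$. Suppose that $S$ is viable at $F'$. In the run on $S$ alone, the convoys at the creation of $F$ are viable at $F$, partition $S$, and are connected by links. Taking $A$ to be the convoy that contains $p$, Lemma 3.4 gives
$$\mu_{F',p}(x)\preceq\mu_{F,p}\big(x\exp Y_F(x)\big).$$
Hence $\mu_{F',p}(x_{j-1})\le\mu_{F,p}(x_j)\le9$.

Next suppose that $S$ has an entry on $e$ at step $t$, where we number the steps of $F'$ as in the lengthened frame $F$. Let $A$ be the convoy from which this entry comes. If $S=A$, then $A$ already had an entry on $e$ at step $t$.

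Otherwise, $A$ had an entry on $e$ at one of the $4ms$ steps $t'$ with $t-4ms<t'\le t$, and a nonempty family is attached to $A$. In addition, the delay in stage 3 must take one particular value. That delay is independent of all the variables used before it, so the conditional probability of this is at most $1/(ms)$. Summing over $t'$, $A$, and the family, we obtain
$$\lambda_{F'}(x)\preceq\sum_a\lambda_{F,a}\,x^a\Big(1+4\big(\exp(aY_F(x))-1\big)\Big).$$
Since $1+4(y-1)\le y^4$ for $y\ge1$, it follows that
$$\lambda_{F'}(x_{j-1})\le\lambda_F\big(x_{j-1}\exp(4Y_F(x_{j-1}))\big)\le\lambda_F(x_j)\le9\rho.\qquad\square$$

We can now apply the Local Lemma. There is one bad event for each frame $F$ and each set $S$ with $m<|S|\le2m$. It occurs if $S$ can be partitioned into sets that are viable at $F$ and connected by links. It depends only on the variables of the packets in $S$.

If the procedure overflows at $F$, then a bad event occurs. To see this, grow a connected family inside the oversized component, one convoy at a time, until it first contains more than $m$ packets.

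Fix a packet $p$ and a frame $F$ of level $j$. Apply Lemma 3.4 to the part of the partition that contains $p$. Together with Lemma 3.5, this gives
$$\sum_{S\ni p}3^{|S|}\Pr[\text{the bad event for }(F,S)]\le\mu_{F,p}\big(3\exp Y_F(3)\big)\le\mu_{F,p}(x_j)\le9.$$
These events therefore have total probability at most $3^{1-m}$.

There are fewer than $2^m$ frames, and each bad event involves at most $2m$ packets. So the bad events that share a variable with a given one have total probability at most $6m(2/3)^m$, which is less than $1/4$ for $m\ge16$. By Lemma 3.1, some choice of the variables causes no overflow, and Lemma 3.3 completes the proof. $\square$

### 3.2 The main result

Applying Theorem 3.2 directly would require $m$ to be of order $\log d$. To obtain a bound that involves only $\log(d/c)$, we first reduce the size of the windows. For this we use the refinement by random delays introduced in [7], in a form that adds little to the length (see also [3, Lemma 7.2]).

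**Theorem 3.6** *For every integer $k\ge2$, any set of packets with edge-simple paths, congestion at most $c$, and dilation at most $d$ has a schedule of length*
$$d+O\big(d/k+ck\log^4k\big).$$
*In particular, if $c\le d$, then there is a schedule of length $d+O(\sqrt{cd}\,\log^2(2d/c))$.*

**Proof:** We may assume that $k$ exceeds a large constant. Put $m=\lceil9\log k\rceil$ and $\rho=1/(1300km^4)$, so that $\rho\ge k^{-2}$. Let $w_0$ be the power of 2 in $[k^8,2k^8)$.

Let $w$ range over the powers of 2 that are at least $1/\rho$. For $w\le w_0$, put $\rho_w=\rho$ and $a_w=1+17/k$. For $w>w_0$, put
$$\rho_w=\frac{\rho_{w/2}}{1+w^{-1/4}},\qquad a_w=\Big(1+\frac{17}w\Big)a_{w/2}.$$
Then $\rho_w\ge\rho/2$ and $a_w=1+O(1/k)$ for all $w$. We prove by induction on $w$ that packets with a $(w,\rho_w)$-thin timetable of length $L$ have a schedule of length at most $a_w(L+17w)$.

First suppose that $w\le w_0$. Cut the timetable into $\lceil L/(kw)\rceil$ pieces of length at most $kw$. Choose $J$ so that $2w\le m^22^J<4w$. Then $2^J\ge km^2$ because $w\ge1/\rho$, and $J<m$ because $w<2k^8$. Theorem 3.2 applies to each piece and lengthens it by at most $17w$. The total length is at most $(1+17/k)L+17w$.

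Now suppose that $w>w_0$. Cut the timetable into $\lceil L/w^2\rceil$ pieces of length at most $w^2$. In each piece, give the packets independent uniform delays in $\{0,\dots,w-1\}$. The bad event for an edge is that it has more than $\rho_{w/2}\,w/2$ entries in some $w/2$ consecutive steps.

Because the paths are edge-simple, the number of entries in a given window is a sum of independent indicators. Its mean is at most $\rho_ww/2$, and there are at most $2w^2$ windows. By the Chernoff bound, the bad event has probability at most
$$2w^2\exp(-\rho_w\sqrt w/6)\le2w^2\exp(-w^{1/4}/12).$$
At most $w^2$ packets use an edge in the piece, and each uses at most $w^2$ edges. A bad event therefore shares variables with at most $w^4$ bad events. Since $w$ is large, Lemma 3.1 gives delays that make the piece $(w/2,\rho_{w/2})$-thin.

By the induction hypothesis, a piece of length $L'$ has a schedule of length at most $a_{w/2}(L'+w+17w/2)$. The sum over all pieces is at most
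$$a_{w/2}\big(L+17w(L/w^2+1)\big)\le a_w(L+17w),$$
which completes the induction.

Finally, let $w$ be the power of 2 in $[2c/\rho,4c/\rho)$. The timetable in which no packet ever waits has length $d$ and is $(w,\rho/2)$-thin. We obtain a schedule of length
$$(1+O(1/k))(d+17w)=d+O(d/k+ck\log^4k).$$
For the second statement, take $k=1+\big\lceil\sqrt{d/c}\,/\log^2(2d/c)\big\rceil$. $\square$

## 4 An example that forces waiting

The term $\sqrt{cd}$ cannot be avoided, even on a leveled network. Our example is a repeated round-robin tournament. Within one season every two packets meet, so most packets must wait at least once per season unless their delays are spread widely.

**Observation 4.1** *For all integers $2\le c\le d$, there is a set of at most $2d$ packets on a leveled network, with edge-simple paths, congestion at most $c$, and dilation $d$, for which every schedule has length at least $d+\sqrt{cd}/18$.*

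**Proof:** Put $t=\lfloor c/2\rfloor$ and $n=\lceil\sqrt{d/t}\,\rceil$. There are $n$ teams, indexed by the integers modulo $n$, and each has $t$ packets. The number of packets $N=nt$ satisfies $N\ge2$ and $\sqrt{dt}\le N\le2\sqrt{dt}\le2d$.

The nodes are $0,1,\dots,d$. From node $i-1$ to node $i$ there is one edge for each set of the form $\{a,\,i-a\}$ modulo $n$, and team $a$ uses that edge. At most two teams share an edge, so the congestion is at most $c$.

Divide the levels into $S=\lfloor d/n\rfloor$ *seasons* of $n$ consecutive levels, ignoring any that remain. Since $n\le d$, we have $S\ge d/(2n)\ge\sqrt{dt}/4$. Any two packets share an edge in every season.

Consider a schedule of length $d+W$. The *delay* of a packet at level $i$ is the step at which it crosses its $i$th edge, minus $i$. It is an integer between 0 and $W$, and it does not decrease with $i$.

If the delays of two packets both stay constant through a season, then they are different, since otherwise the packets would collide. So in every season the delays of at least $N-W-1$ packets increase. Each packet's delay increases at most $W$ times, and hence $NW\ge S(N-W-1)$. Therefore
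$$W\ge\frac{S(N-1)}{S+N}\ge\frac12\Big(\frac1S+\frac1N\Big)^{-1}\ge\frac{\sqrt{dt}}{10}.$$
Since $t\ge c/3$, this is at least $\sqrt{cd}/18$. $\square$

For $c=2t$ and $d=64t$, the example has $S=N=8t$, so $W\ge4t$. Every schedule then has length at least $\frac{34}{33}(c+d)$. This gives an explicit version of Rothvoß's theorem [9] that $c+d$ steps do not always suffice, with the constant $34/33$ in place of $1.00001$.
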